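# SMU: The Optimal Number of Conservative Updates for Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe reinforcement learning agent must move from a safe baseline to a good policy without losing safety on the way. The CUP algorithm accepts an update only if a surrogate cost, plus $\beta$ times the square root of an average KL divergence, stays within budget. Known guarantees for this test concern a single update. We ask how many such updates are needed to reach an $\epsilon$-optimal policy, and answer in three parts. **(i)** The worst-case number has order $\epsilon^{-1/2}$, whatever the numbers of states, actions and constraints, and we find its exact leading constant. **(ii)** We determine the number for each individual problem with binding constraints, up to dimension-free factors. With one constraint it is $\beta v^{-1/2}\log(2+v/\epsilon)$, where $v$ is essentially the largest variance of the cost advantage among safe $\epsilon$-optimal policies. **(iii)** We give an on-policy algorithm, the **S**hrinking **M**argin **U**pdate (SMU), that reaches the return of a given safe policy within a logarithmic factor of the worst-case optimal count as $\epsilon\to0$.

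## 1 Introduction

Safe reinforcement learning (RL) is commonly modeled by a constrained Markov decision process (CMDP) (Altman, 1999). When every intermediate policy is executed, each update must be checked before it is made. Achiam et al. (2017) derive such a check from a performance difference bound. CUP (Yang et al., 2022a,b) uses a check with two terms: a surrogate cost under a $\lambda$-weighted state distribution, and a square-root KL penalty.

The penalty forces the steps to shrink as the cost approaches its limit, and the optimal policy usually lies at that limit. A one-step guarantee does not say whether accepted updates can approach the optimum, or how many they need.

### 1.1 Our Main Work

We study the least number $N(\epsilon)$ of updates that pass CUP's test and lead from a strictly safe baseline to an $\epsilon$-optimal policy. A lower bound on $N(\epsilon)$ applies to every algorithm that respects the test, however much data or computation it uses.

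In Section 3, Theorem 1 gives the exact worst-case asymptotics of $N(\epsilon)$. Proposition 1 shows that the polynomial count is caused by Pinsker's inequality: with the total variation penalty from which CUP's penalty is derived, the count is logarithmic. Theorem 2 characterizes $N(\epsilon)$ for each CMDP, and Theorem 3 evaluates this characterization for one constraint.

In Section 4, we present SMU, which needs no transition model, occupancy ratios or coverage assumption. Theorem 4 bounds its number of updates.

## 2 Preliminaries

We consider a finite MDP with initial distribution $\rho_0$ and discount $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. Policies are stationary. Let $d_\pi=(1-\gamma)\rho_0(I-\gamma P_\pi)^{-1}$ be the state distribution of $\pi$, and let $q_\pi(s,a)=d_\pi(s)\pi(a|s)$ be its occupancy measure.

Occupancy measures form a polytope (Altman, 1999). A *mixture* of policies always means the stationary policy whose occupancy measure is the corresponding convex combination.

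For a signal $f(s,a)$, let $J^f(\pi)=H\langle q_\pi,f\rangle$, and let $V^f_\pi,Q^f_\pi,A^f_\pi$ be its value, action-value and advantage functions. We use the identity of Kakade and Langford (2002):
$$J^f(\pi')-J^f(\pi)=H\langle q_{\pi'},A^f_\pi\rangle. \tag{1}$$

### 2.1 GAE and the $\lambda$-Weighted Surrogate

Fix $\lambda\in[0,1)$. Following Yang et al. (2022a), define
$$\tilde\gamma=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad P^{(\lambda)}_\pi=(1-\gamma\lambda)\sum_{t\ge0}(\gamma\lambda)^tP_\pi^{t+1},\qquad d^\lambda_\pi=(1-\tilde\gamma)\rho_0\big(I-\tilde\gamma P^{(\lambda)}_\pi\big)^{-1}.$$
With an exact critic, the generalized advantage estimator (GAE) of Schulman et al. (2016) has conditional mean $A^f_\pi$. CUP's surrogate and divergence are then
$$S^f_\pi(\pi')=\frac{1}{1-\tilde\gamma}\,\mathbb E_{s\sim d^\lambda_\pi,\,a\sim\pi'}A^f_\pi(s,a),\qquad K^\lambda(\pi,\pi')=\mathbb E_{s\sim d^\lambda_\pi}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big).$$
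We write $K$ for $K^0$, the average under $d_\pi$.

### 2.2 Safe Reinforcement Learning

The reward $r$ and the costs $c_1,\dots,c_m$ take values in $[0,1]$, and the limits satisfy $b_i\le H$. The *slack* of a policy is
$$\mathrm{sl}(\pi)=\min_i\big(b_i-J^{c_i}(\pi)\big),$$
which is concave in $q_\pi$. A policy is *safe* if its slack is nonnegative. Write $J=J^r$, and let $\pi^\star$ be a best safe policy, with return $J^\star$. Let $\Pi_\epsilon$ be the set of safe policies with $J(\pi)\ge J^\star-\epsilon$. Throughout, $0<\epsilon\le1$, and the baseline $\pi_0$ satisfies $\mathrm{sl}(\pi_0)\ge\xi>0$.

## 3 Bounds on the Number of Conservative Updates

Call an update $\pi\to\pi'$ *conservative* if $\pi'$ is safe and satisfies the constraint of CUP's projection step:
$$J^{c_i}(\pi)+S^{c_i}_\pi(\pi')+\beta\sqrt{K^\lambda(\pi,\pi')}\le b_i\qquad\text{for all }i. \tag{2}$$
Let $N(\epsilon)$ be the least number of conservative updates leading from $\pi_0$ into $\Pi_\epsilon$.

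The two versions of CUP propose different values of $\beta$, and we rely on neither. Lemma 2 shows that (2) alone implies the safety of $\pi'$ once
$$\beta\ge\beta_0:=3H^2/\sqrt{1-\lambda}.$$

### 3.1 Some Additional Notations

Let $h(\pi,\pi')=\|\sqrt{q_\pi}-\sqrt{q_{\pi'}}\|_2$ be the Hellinger distance between occupancy measures. For $0<\zeta\le\xi$, define
$$h_\pi(\zeta)=\min\{h(\pi,\pi'):\mathrm{sl}(\pi')\ge\zeta\},\qquad I(\epsilon)=\inf_{\pi\in\Pi_\epsilon}\int_0^\xi\frac{h_\pi(\zeta)}{\zeta^2}\,d\zeta .$$
Thus $h_\pi(\zeta)$ measures how far one must move from $\pi$ to obtain slack $\zeta$. For a single cost $c$, define also
$$v(\pi)=\mathrm{sl}(\pi)+\big\langle q_\pi,(A^c_\pi)^2\big\rangle,\qquad v(\epsilon)=\max_{\pi\in\Pi_\epsilon}v(\pi).$$

The constraints *bind with strength* $\nu>0$ if there are $\nu_i\ge0$ with sum $\nu$ such that
$$J(\pi)+\sum_i\nu_i\big(b_i-J^{c_i}(\pi)\big)\le J^\star\qquad\text{for all }\pi.$$
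By linear programming duality, this holds for some $\nu>0$ whenever the constraints lower the optimal return. It implies $\mathrm{sl}(\pi)\le\epsilon/\nu$ on $\Pi_\epsilon$.

### 3.2 Main Results

**Theorem 1 (Worst case).** *Fix $\gamma$, $\lambda$, $\beta>0$ and $\xi,\Delta\in(0,H]$. As $\epsilon\to0$,*
$$\sup N(\epsilon)=(1+o(1))\,\frac{\beta}{\xi}\sqrt{\frac{2\Delta}{(1-\gamma\lambda)\,\epsilon}}.$$
*The supremum is over all finite CMDPs, with any number of constraints, and all baselines with $\mathrm{sl}(\pi_0)\ge\xi$ and $J^\star-J(\pi_0)\le\Delta$. A single two-state CMDP attains this asymptotic value.*

*Proof.* See Appendix B. ∎

So conservative updates can always approach the optimum, and the best error that can be guaranteed after $k$ of them has order $1/k^2$. At fixed $\beta$, the $\lambda$-weighting raises the count by the factor $(1-\gamma\lambda)^{-1/2}$. This is about $4.1$ for $\gamma=0.99$ and $\lambda=0.95$.

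The count also lets us compare performance bounds of different forms.

**Proposition 1 (Other penalties).** *Uniformly over the class in Theorem 1:*

*(a) If the penalty in (2) is replaced by $\beta\,\mathbb E_{s\sim d^\lambda_\pi}D_{\rm TV}(\pi,\pi')[s]$, then $O(\log(1/\epsilon))$ updates suffice.*

*(b) If it is replaced by $\beta\max_s|\mathbb E_{a\sim\pi'}A^{c_i}_\pi(s,a)|\sqrt{K^\lambda(\pi,\pi')}$, then $O(\epsilon^{-1/4})$ updates suffice.*

**Remark 1 (Comparison with Achiam et al., 2017).** Penalty (a) has the form that CUP uses before applying Pinsker's inequality. Penalty (b) has the form obtained by Achiam et al., whose coefficient shrinks with the step. For small $\epsilon$, both need fewer updates in the worst case than (2) does with any fixed $\beta>0$.

We now turn to individual problems. In the next two theorems, the constants $c,C>0$ and those hidden in $\asymp$ depend only on $\gamma,\lambda,\xi$, and on $\nu$ where it appears. They do not depend on $\beta$, $\epsilon$, $|\mathcal S|$, $|\mathcal A|$ or $m$.

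**Theorem 2 (Every CMDP).** *For $\beta\ge\beta_0$,*
$$c\,\beta I(\epsilon)\le N(\epsilon)\le C\big(\beta I(\epsilon)+\beta+\log(1/\epsilon)\big).$$
*If the constraints bind with strength $\nu$ and $\epsilon\le\nu\xi/4$, then $N(\epsilon)\asymp\beta I(\epsilon)$.*

*Proof.* See Appendix C. ∎

**Theorem 3 (One constraint).** *Let $\beta\ge\beta_0$. If a single constraint binds with strength $\nu$ and $\epsilon\le\nu\xi/4$, then*
$$N(\epsilon)\asymp\frac{\beta}{\sqrt{v(\epsilon)}}\,\log\Big(2+\frac{v(\epsilon)}{\epsilon}\Big).$$

*Proof.* See Appendix D. ∎

**Remark 2 (Variance helps).** Large advantage variance makes estimation harder, but it makes conservative progress faster. A policy that randomizes between actions of different cost can spend its remaining budget through a small change in KL. If all near-optimal policies are nearly deterministic, no such move exists.

## 4 SMU: Shrinking Margin Update

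The upper bounds above use mixtures, whose computation requires occupancy measures of policies that have not been run. SMU avoids this.

Its input is a *candidate* $\pi^\dagger$, for example one trained offline, and a number $R$. We assume that $\pi^\dagger$ is safe and $J(\pi^\dagger)\ge R$. The task is to reach return $R-\epsilon$ by conservative updates, evaluating only the policy currently in use.

### 4.1 Methodology

Assume $\pi_0(a|s)\ge\pi_{\min}>0$, and set
$$\delta=\frac{\epsilon}{2H},\qquad \iota=\log\frac{8H^2}{\epsilon\xi\pi_{\min}},\qquad \Lambda=\frac{16H\iota}{\xi},\qquad \eta=\frac1{256H^3\Lambda^2}.$$
Let $\bar\pi(a|s)=(1-\delta)\pi^\dagger(a|s)+\delta\pi_0(a|s)$. We encode the return as an extra cost $c_0=\xi(1-r)/H$. For a margin parameter $x\in(0,1]$, put
$$b_0(x)=\xi(1-R/H)+\xi x,\qquad b_i(x)=b_i-\xi x\quad(i\ge1),$$
$$F_x(\pi)=HK(\pi,\bar\pi)+\Lambda\max_{0\le i\le m}\big(J^{c_i}(\pi)-b_i(x)\big)_+ .$$

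SMU runs stages $x=1,\frac56,(\frac56)^2,\dots$ and stops after the first stage with $x\le\frac65\delta$. Within a stage, it repeats the following steps while $F_x(\pi)>\Lambda\xi x/4$.

**Step 1: Improvement.** With $g=\log(\pi/\bar\pi)$, form $\pi^{1/2}\propto\pi\exp(-\eta A^g_\pi)$.

**Step 2: Projection.** Form $\pi^+\propto\pi^{1/2}\exp(-\eta\sum_{i=0}^my_iA^{c_i}_\pi)$, where $y$ maximizes the concave function
$$\sum_{i=0}^my_i\big(J^{c_i}(\pi)-b_i(x)\big)-\frac H\eta\,\mathbb E_{s\sim d_\pi}\log\mathbb E_{a\sim\pi}\exp\big(-\eta A^{g+y\cdot c}_\pi\big) \tag{3}$$
over $\{y\ge0:\|y\|_1\le\Lambda\}$. This is the dual of a penalized KL projection onto the linearized constraints.

**Step 3: Subdivision.** Let $U=\langle q_\pi,(\pi^+/\pi-1)^2\rangle$. Move the action probabilities linearly from $\pi$ to $\pi^+$ in
$$n=\Big\lceil\frac{8\beta}{\xi x}\sqrt{\frac{U}{1-\gamma\lambda}}\Big\rceil$$
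equal updates.

**Theorem 4.** *Let $\beta\ge\beta_0$. Every update of SMU is conservative, and the final policy has return at least $R-\epsilon$. Steps 1–3 are executed $O(H^5\iota^4/\xi^2)$ times, and the total number of updates is*
$$O\left(\frac{\beta\,\iota}{\xi}\sqrt{\frac{H}{(1-\gamma\lambda)\epsilon}}+\frac{H^5\iota^4}{\xi^2}\right).$$
*The implied constants are absolute.*

*Proof.* See Appendix E. ∎

**Remark 3.** For $\pi^\dagger=\pi^\star$ and $R=J^\star$, the leading term matches Theorem 1 with $\Delta=H$ in every parameter, up to the factor $\iota$. The number of policy evaluations is only polylogarithmic in $1/\epsilon$.

## 5 Related Work

**Performance Difference Bounds.** The bounds of Kakade and Langford (2002) and Schulman et al. (2015) were adapted to constraints in CPO (Achiam et al., 2017), PCPO (Yang et al., 2020a) and CUP. Li et al. (2025) sharpen the horizon dependence of related bounds. The safety guarantees in this line control one update. To our knowledge, neither upper nor lower bounds on $N(\epsilon)$ were known.

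**Global Convergence for CMDPs.** Liu et al. (2021) obtain $\tilde O(1/\epsilon)$ complexity for averaged values. Ding et al. (2023) and Lu et al. (2026) give last-iterate guarantees, including an instance-dependent linear rate in the former. Fatkhullin et al. (2025) obtain $\tilde O(1/\epsilon)$ complexity from hidden convexity and shifted constraints. These methods search for a good policy without imposing (2), so their rates are not comparable with Theorem 4. Barrier methods (Usmanova et al., 2024; Milosevic et al., 2024) aim to keep the iterates safe, but do not identify the least number of updates.

**Short Steps and Path Length.** Counting short steps by a Riemannian length is an idea from interior-point theory (Nesterov and Todd, 2002). Sharon and Kuhnle (2026) use it for natural gradient descent. Dividing length by slack resembles the quasihyperbolic metric of Gehring and Palka (1976).

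SMU takes its two-step form from PCPO and CUP, and its attraction to a given policy from Yang et al. (2020b). Its KL potential follows analyses of regularized policy mirror descent (Lan, 2023).

## 6 Examples

One allocation problem exhibits three different rates. There are $n$ absorbing states $s=(j-\frac12)/n$, $1\le j\le n$, with uniform initial distribution. The actions are $a\in\{0,1\}$, with $r=sa$, $c=a$ and $b=H/2$. The baseline always plays $0$.

Writing $p_s=\pi(1|s)$, we have
$$v(\pi)=\mathrm{sl}(\pi)+\mathbb E_s[p_s(1-p_s)],\qquad J^\star-J(\pi)=\tfrac12\mathrm{sl}(\pi)+H\,\mathbb E_s\Big[|s-\tfrac12|\,\big|p_s-\mathbf 1\{s>\tfrac12\}\big|\Big].$$
So $\xi=H/2$ and $\nu=\frac12$ for every $n$. For small $\epsilon$, Theorem 3 gives:

| States | $v(\epsilon)$ | $N(\epsilon)$ |
|---|---|---|
| $n=1$ | $\asymp1$ | $\asymp\beta\log(1/\epsilon)$ |
| $n=2$ | $\asymp\epsilon$ | $\asymp\beta\epsilon^{-1/2}$ |
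| even $n\ge\sqrt{H/\epsilon}$ | $\asymp\sqrt\epsilon$ | $\asymp\beta\epsilon^{-1/4}\log(1/\epsilon)$ |

The first two rows follow directly from the displayed formulas. For the third, put $\theta=\sqrt{\epsilon/H}$. States within $\theta$ of $\frac12$ have mass at most $3\theta$, and the others contribute at most $\theta$ to the variance. Hence $v(\epsilon)\le2\epsilon+4\theta$. Conversely, changing the optimal policy to $p_s=\frac12$ on the $2\lfloor n\theta\rfloor$ central states gives a policy in $\Pi_\epsilon$ with variance at least $\theta/4$.

A polynomial count therefore occurs even in an ordinary threshold problem with many states.

## 7 Conclusion

We determined how many updates CUP's safety test requires: with the exact constant in the worst case, and up to dimension-free factors for every CMDP with binding constraints. The results concern tabular policies and exact expectations. They do not cover CUP's neural implementation, which drops the penalty in (2). SMU requires a candidate, and we have not shown that a method using only reward and cost advantages can match its count.

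## Appendix A. Preliminaries

We use Pinsker's inequality, the inequalities $D_{\rm TV}\le h$ and $h^2\le\mathrm{KL}\le\chi^2$, and joint convexity and data processing for $h^2$ and KL. We write $\mathrm{kl}$ for the KL divergence between Bernoulli laws.

The identity in Lemma 1(a) goes back to Efroni et al. (2018). Part (b) is also known; see Moulin and Neu (2023).

**Lemma 1.** *For any policies $\pi,\pi'$:*

*(a) $d^\lambda_\pi/(1-\tilde\gamma)=\lambda\rho_0+(1-\lambda)Hd_\pi$. Hence $\rho_0\le d^\lambda_\pi/(1-\tilde\gamma)\le Hd_\pi$ and $(1-\lambda)K\le K^\lambda\le K/(1-\gamma\lambda)$.*

*(b) $K(\pi,\pi')\le\mathrm{KL}(q_\pi\|q_{\pi'})\le HK(\pi,\pi')$. Hence $h(\pi,\pi')^2\le HK(\pi,\pi')$.*

*(c) If $\phi:\mathcal S\to[0,G]$, then $\mathbb E_{d_{\pi'}}\phi\le2\mathbb E_{d_\pi}\phi+2G\,h(\pi,\pi')^2$.*

*(d) If $0\le f\le1$, then $|S^f_\pi(\pi')|\le H^2\,\mathbb E_{d_\pi}D_{\rm TV}(\pi,\pi')[s]$ and $|J^f(\pi')-J^f(\pi)|\le HD_{\rm TV}(q_\pi,q_{\pi'})$.*

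*Proof.* (a) We have $I-\tilde\gamma P^{(\lambda)}_\pi=(I-\gamma P_\pi)(I-\gamma\lambda P_\pi)^{-1}$, whose inverse is $\lambda I+(1-\lambda)(I-\gamma P_\pi)^{-1}$. Now use $\rho_0\le Hd_\pi$ and $(1-\tilde\gamma)H=1/(1-\gamma\lambda)$.

(b) The chain rule gives $\mathrm{KL}(q_\pi\|q_{\pi'})=\mathrm{KL}(d_\pi\|d_{\pi'})+K$. If $K<\infty$, every finite path possible under $\pi$ is possible under $\pi'$, so all terms are finite. Since $d_\pi=(1-\gamma)\rho_0+\gamma q_\pi P$, convexity and data processing give $\mathrm{KL}(d_\pi\|d_{\pi'})\le\gamma\,\mathrm{KL}(q_\pi\|q_{\pi'})$. Rearrange.

(c) Use $d_{\pi'}\le2d_\pi+2(\sqrt{d_{\pi'}}-\sqrt{d_\pi})^2$ and data processing.

(d) Use (a) and $0\le Q^f_\pi\le H$ for the first bound. The second is immediate. ∎

**Lemma 2.** *Let $\beta\ge\beta_0$ and $\ell=\beta\sqrt{K^\lambda(\pi,\pi')}$. If (2) holds, then $\ell\le2\,\mathrm{sl}(\pi')$, so $\pi'$ is safe. If $\ell\le\frac45\mathrm{sl}(\pi)$, the update is conservative.*

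*Proof.* By Lemma 1 and Pinsker's inequality, both $|S^{c_i}_\pi(\pi')|$ and $|J^{c_i}(\pi')-J^{c_i}(\pi)|$ are at most $H^2\sqrt{K/2}\le\ell/4$. So (2) implies $J^{c_i}(\pi')+\ell/2\le b_i$. Also, the left side of (2) is at most $J^{c_i}(\pi)+\frac54\ell$. ∎

**Lemma 3.** *Suppose $\mathbb E_{a\sim\pi}u(s,a)=0$ for all $s$, and $|u|\le1/(2\sqrt H)$. Put $\pi^{(t)}=\pi(1+tu)$ and $U=\langle q_\pi,u^2\rangle$. For $t,t'\in[0,1]$,*
$$K(\pi^{(t)},\pi^{(t')})\le8(t-t')^2U.$$
*Moreover, if $|A^f_\pi|\le B$, then*
$$\big|J^f(\pi^{(t)})-J^f(\pi)-tH\langle q_\pi,uA^f_\pi\rangle\big|\le6BH^{3/2}t^2U.$$

*Proof.* Let $\phi(s)=\mathbb E_{a\sim\pi}u^2\le1/(4H)$, and let $U_t$ be its mean under $d_{\pi^{(t)}}$. By Lemma 1(b) and $\mathrm{KL}\le\chi^2$, we have $h(\pi^{(t)},\pi)^2\le Ht^2U_t$. Lemma 1(c) then gives $U_t\le2U+U_t/2$, so $U_t\le4U$.

Since $\pi^{(t')}\ge\pi/2$, we get $K(\pi^{(t)},\pi^{(t')})\le2(t-t')^2U_t$, which proves the first claim. By (1) and Cauchy–Schwarz, the error in the second claim is at most
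$$tHB\sum_s|d_{\pi^{(t)}}(s)-d_\pi(s)|\sqrt{\phi(s)}\le tHB\,h(\pi^{(t)},\pi)\big(\sqrt{U_t}+\sqrt U\big)\le6BH^{3/2}t^2U.\qquad∎$$

## Appendix B. Proofs of Theorem 1 and Proposition 1

Put $\kappa=(\xi/\beta)\sqrt{2(1-\gamma\lambda)}$. The claimed count is $(2/\kappa)\sqrt{\Delta/\epsilon}$.

**Step 1: Upper bound.** Consider the mixtures $q_x=xq_{\pi_0}+(1-x)q_{\pi^\star}$, using $\pi_0$ at unvisited states. The mixture $q_x$ has slack at least $\xi x$ and optimality gap at most $\Delta x$.

Let $x'<x$. Data processing gives $\mathrm{KL}(q_x\|q_{x'})\le\mathrm{kl}(x,x')$. The identity
$$d_\pi(\pi-\pi')=q_\pi-q_{\pi'}+(d_{\pi'}-d_\pi)\pi'$$
bounds the average total variation between the two policies by $2(x-x')$. By Lemma 1, the update $x\to x'$ is therefore conservative if
$$2H^2(x-x')+\beta\sqrt{\frac{\mathrm{kl}(x,x')}{1-\gamma\lambda}}\le\xi x. \tag{4}$$
This condition does not involve the CMDP.

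Fix $\theta\in(0,1)$ and take $x'=x(1-\theta\kappa\sqrt x)$. As $x\to0$, we have $\mathrm{kl}(x,x')\sim(x-x')^2/(2x)$, so the left side of (4) is $(\theta+o(1))\xi x$. Thus (4) holds for all $x$ below some $x_\theta>0$. Each such update increases $x^{-1/2}$ by at least $\theta\kappa/2$.

For $x\ge x_\theta$, the bound $\mathrm{kl}(x,x')\le x\log(x/x')$ shows that (4) holds with a fixed ratio $x'/x<1$. Hence, uniformly over the class,
$$N(\epsilon)\le O(1)+\frac{2}{\theta\kappa}\sqrt{\Delta/\epsilon}.$$
Let $\theta\uparrow1$.

**Step 2: Lower bound.** At the initial state $s_0$, the action *wait* stays at $s_0$ and has zero reward and cost. The action *go* leads to an absorbing state. Every state-action pair other than $(s_0,\textit{wait})$ has reward $\Delta/H$ and cost $\xi/H$. The limit is $b=\xi$, and the baseline always waits.

A policy that waits with probability $p$ has slack $\xi x$ and gap $\Delta x$, where $x=p/(H(1-\gamma p))$. An update with $p'<p$ has $S^c_\pi(\pi')\ge0$, because *go* has the larger cost action-value. Also $d^\lambda_\pi(s_0)\ge1-\tilde\gamma$. So (2) forces
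$$(1-\tilde\gamma)\beta^2\,\mathrm{kl}(p,p')\le\xi^2x^2. \tag{5}$$
Since $\mathrm{kl}(p,p')\ge(p-p')^2/(2p)$, this gives
$$\frac{p-p'}{p}\le\frac{\kappa\sqrt{p/H}}{1-\gamma p}.$$

Fix $\theta>1$. Below some $p_\theta>0$, each update increases $p^{-1/2}$ by at most $\theta\kappa/(2\sqrt H)$. From $p>p_\theta$, inequality (5) keeps $p'$ above a positive constant. An $\epsilon$-optimal policy has $p\le H\epsilon/\Delta$. Counting from the last time that $p>p_\theta$, we obtain
$$N(\epsilon)\ge\frac{2}{\theta\kappa}\sqrt{\Delta/\epsilon}-O(1).$$
Letting $\theta\downarrow1$ proves Theorem 1. The argument applies to any baseline with $p>0$, including the positive baselines of Section 4.

**Step 3: Other penalties.** Use the mixtures of Step 1 with $x'=(1-t)x$. In case (a), the surrogate and the penalty are both $O(tx)$, so a constant $t$ is allowed.

In case (b), the coefficient of $\sqrt{K^\lambda}$ is at most $\beta H$, so Step 1 reaches $x\le\frac12$ in $O(1)$ updates. For $x,t\le\frac12$, we have $(1-t)q_x\le q_{x'}\le(1+t)q_x$. The policies therefore differ by at most $2t$ in total variation at every state. Since $\mathrm{kl}(x,x')\le4t^2x$, the penalty is $O(t^2\sqrt x)$. We may thus take $t$ to be a small constant times $x^{1/4}$, and each update adds at least a constant to $x^{-1/4}$. ∎

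## Appendix C. Proof of Theorem 2

**Step 1: Lower bound.** Let $\pi_0,\dots,\pi_N=\pi$ be a chain of conservative updates ending in $\Pi_\epsilon$, and put $\sigma_k=\mathrm{sl}(\pi_k)$. Lemmas 1 and 2 give $h(\pi_{k-1},\pi_k)\le C\sigma_k/\beta$.

For $\zeta\le\xi$, apply the triangle inequality from the last policy in the chain whose slack is at least $\zeta$:
$$h_\pi(\zeta)\le\frac C\beta\sum_{k=1}^N\sigma_k\mathbf 1\{\sigma_k<\zeta\}.$$
Each summand has integral at most $1$ against $d\zeta/\zeta^2$. Hence $I(\epsilon)\le CN/\beta$.

**Step 2: Construct a path.** Fix $\pi\in\Pi_\epsilon$, and put $I_\pi=\int_0^\xi h_\pi(\zeta)\zeta^{-2}d\zeta$. Let $\zeta_j=2^{-j}\xi$ and $h_j=h_\pi(\zeta_j)$. Since $h_\pi$ is nondecreasing, $\sum_{j\ge1}h_j/\zeta_j\le2I_\pi$. Mixing the baseline into $\pi$ with weight $\zeta/\xi$ shows that
$$h_\pi(\zeta)^2\le2\zeta/\xi. \tag{6}$$

Let $q^\circ=\frac12(q_\pi+q_{\pi^\star})$, which has gap at most $\epsilon/2$. For $j\ge1$, let $p_j$ be the average of $q_{\pi^\star}$ and an occupancy measure attaining $h_\pi(\zeta_j)$. Then $p_j$ has slack at least $\zeta_j/2$, and $h(p_j,q^\circ)\le h_j$ by convexity. Define
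$$\mu_0=q_{\pi_0},\qquad\mu_{j+1}=\tfrac1{16}\mu_j+\tfrac{15}{16}p_{j+1},\qquad a_j=h(\mu_j,q^\circ).$$
The segment from $\mu_j$ to $\mu_{j+1}$ has slack at least $\zeta_{j+1}/2$.

Convexity of $h^2$ gives $a_{j+1}\le a_j/4+h_{j+1}$. Together with $a_0\le\sqrt2$ and (6), this yields
$$\sum_{j\ge0}\frac{a_j}{\zeta_j}\le\frac{2\sqrt2}{\xi}+4I_\pi,\qquad a_j\le3\cdot2^{-j/2}. \tag{7}$$
By Lemma 1(d), $\mu_L$ has gap at most $\epsilon/2+Ha_L\le\epsilon$ for some $L\le C(1+\log(1/\epsilon))$.

**Step 3: Count the updates.** Write $\mu(t)=(1-t)\mu_j+tp_{j+1}$. For $0\le t<t'\le\frac{15}{16}$, we have $\mu(t')\ge\frac{t'}{16}(\mu_j+p_{j+1})$. Hence
$$\mathrm{KL}\big(\mu(t)\|\mu(t')\big)\le\frac{16(t'-t)^2}{t'}\sum_{s,a}\frac{(\mu_j-p_{j+1})^2}{\mu_j+p_{j+1}}\le\frac{32(t'-t)^2}{t'}(a_j+h_{j+1})^2 .$$
On the grid $t_k=\frac{15}{16}(k/n)^2$, consecutive points satisfy $(t'-t)^2/t'\le4/n^2$. By Lemmas 1 and 2, the segment can be crossed in at most
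$$1+C\beta\,\frac{a_j+h_{j+1}}{\zeta_{j+1}}$$
conservative updates. Sum over $j<L$, use (7), and take the infimum over $\pi$. This proves the upper bound.

**Step 4: Binding constraints.** For $\pi\in\Pi_\epsilon$ we have $\mathrm{sl}(\pi)\le\epsilon/\nu$. Lemma 1(d) then gives $h_\pi(\zeta)\ge\zeta/(2H)$ for $\zeta\ge2\epsilon/\nu$. So for $\epsilon\le\nu\xi/4$,
$$I(\epsilon)\ge\frac1{2H}\log\frac{\nu\xi}{2\epsilon}\ge c\big(1+\log(1/\epsilon)\big).$$
Thus $\beta I(\epsilon)$ absorbs the other two terms of the upper bound. ∎

## Appendix D. Proof of Theorem 3

Write $v=v(\epsilon)$. Mixing the baseline into $\pi^\star$ with weight $\epsilon/H$ gives the first of the bounds
$$\xi\epsilon/H\le v\le H+H^2. \tag{8}$$
The second holds because $|A^c_\pi|\le H$. By Theorem 2, it suffices to show that $I(\epsilon)\asymp v^{-1/2}\log(2+v/\epsilon)$.

**Step 1: Evaluate $h_\pi$.** Let $\pi$ be safe and put $w=\langle q_\pi,(A^c_\pi)^2\rangle$. We claim that, for $\zeta\le\xi$,
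$$h_\pi(\zeta)\le\frac{C\zeta}{\sqrt{v(\pi)+\zeta}},\qquad\text{and}\qquad h_\pi(\zeta)\ge\frac{c\,\zeta}{\sqrt{v(\pi)+\zeta}}\ \text{ if }\zeta\ge2\,\mathrm{sl}(\pi). \tag{9}$$

For the upper bound, we may assume $\zeta>\mathrm{sl}(\pi)$, since otherwise $h_\pi(\zeta)=0$. Then $v(\pi)+\zeta\le2(w+\zeta)$. Put $\tau=1/(12H^{3/2})$. If $\zeta>\tau Hw/2$, the claim follows from (6). Otherwise, apply Lemma 3 with $u=-\tau A^c_\pi$ and $B=H$:
$$\mathrm{sl}(\pi^{(t)})\ge t\tau Hw-6H^{5/2}t^2\tau^2w\ge t\tau Hw/2,\qquad h(\pi^{(t)},\pi)^2\le8Ht^2\tau^2w.$$
Taking $t=2\zeta/(\tau Hw)\le1$ gives $h_\pi(\zeta)\le C\zeta/\sqrt w$, as required.

For the lower bound, suppose $\mathrm{sl}(\pi')\ge\zeta\ge2\,\mathrm{sl}(\pi)$, and let $h=h(\pi,\pi')$. We use (1), the identity $\langle q_\pi,A^c_\pi\rangle=0$, and the inequality
$$|q'-q|\le2\sqrt q\,|\sqrt{q'}-\sqrt q|+(\sqrt{q'}-\sqrt q)^2.$$
They give
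$$\zeta/2\le H\,|\langle q_{\pi'}-q_\pi,A^c_\pi\rangle|\le2Hh\sqrt w+H^2h^2 .$$
So $h\ge c\,\zeta/\sqrt{w+\zeta}$, which proves (9).

**Step 2: Lower bound on $I$.** Put $a=2\epsilon/\nu\le\xi/2$ and $a'=\max\{2a,\min(v,\xi)\}\le\xi$. By (8), $a'\le Cv$. For every $\pi\in\Pi_\epsilon$, (9) therefore gives $h_\pi(\zeta)\ge c\,\zeta/\sqrt v$ on $[a,a']$. Using (8) again,
$$I(\epsilon)\ge\frac c{\sqrt v}\log\frac{a'}a\ge\frac{c'}{\sqrt v}\log\Big(2+\frac v\epsilon\Big).$$

**Step 3: Upper bound on $I$.** Let $\pi\in\Pi_\epsilon$ attain $v$, and put $x=\epsilon/(2H)$. Define $\pi^\circ\in\Pi_\epsilon$ by
$$q_{\pi^\circ}=xq_{\pi_0}+\tfrac{1-x}2(q_\pi+q_{\pi^\star}).$$
Its slack is at least $\xi x$, so $h_{\pi^\circ}$ vanishes on $(0,\xi x]$.

For $\zeta\le\xi/4$, replace $q_\pi$ in this mixture by a measure attaining $h_\pi(4\zeta)$. The result has slack at least $\zeta$, so convexity gives $h_{\pi^\circ}(\zeta)\le h_\pi(4\zeta)$. For larger $\zeta$, use $h_{\pi^\circ}\le\sqrt2$. By (8) and (9),
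$$I(\epsilon)\le C+C\int_{\xi x}^\infty\frac{d\zeta}{\zeta\sqrt{v+\zeta}}\le\frac{C'}{\sqrt v}\log\Big(2+\frac v\epsilon\Big).\qquad∎$$

## Appendix E. Proof of Theorem 4

Put $B=4H\Lambda$, so that $\eta=1/(16HB^2)$. Note that $\iota\ge2$, $\Lambda\ge16\iota$, $\bar\pi\ge e^{-\iota}$, and $x\ge\delta$ in every stage. Within an iteration, write $f=g+y\cdot c$ and $u=\pi^+/\pi-1$. Then
$$\log(\pi^+/\pi)=-\eta A^f_\pi-z,\qquad z(s)=\mathrm{KL}\big(\pi(\cdot|s)\|\pi^+(\cdot|s)\big). \tag{10}$$
For every policy $\pi'$, we also have
$$HK(\pi',\bar\pi)=J^g(\pi')+HK(\pi',\pi). \tag{11}$$

**Step 1: Bound the logits.** Let $\mathrm{osc}$ denote the largest range over actions at any one state. We claim that $\mathrm{osc}(g)\le2H\Lambda$ throughout. Initially, $\mathrm{osc}(g)\le\iota$.

Since $\mathbb E_{a\sim\pi}g\in[0,\iota]$, we have $V^g_\pi\in[0,H\iota]$. Hence $Q^f_\pi=g+W$ with $0\le W\le2H\Lambda$. Up to a function of the state, the next value of $g$ is $(1-\eta)g-\eta W$. This proves the claim by induction.

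Consequently $|A^f_\pi|,|A^g_\pi|\le B$ and $|\log(\pi^+/\pi)|\le\eta B$. Thus $|u|\le2\eta B$, and Lemma 3 applies. From $-\log(1+u)\le-u+u^2$, we get
$$0\le z\le\frac{\eta}{4H},\qquad\mathbb E_{d_\pi}z\le U. \tag{12}$$

**Step 2: Descent.** For a signal $e$, let $\hat J^e(\pi')=J^e(\pi)+H\,\mathbb E_{s\sim d_\pi,a\sim\pi'}A^e_\pi$. The function
$$\hat F(\pi')=\hat J^g(\pi')+\Lambda\max_i\big(\hat J^{c_i}(\pi')-b_i(x)\big)_+$$
is convex in $\pi'$, and $\hat F(\pi)=F_x(\pi)$. Put $\mathcal L=J^f(\pi)-y\cdot b(x)$, so that $\mathcal L\le F_x(\pi)$.

The gradient of (3) has entries $\hat J^{c_i}(\pi^+)-b_i(x)$. First-order optimality of $y$ therefore gives $\hat F(\pi^+)=\hat J^f(\pi^+)-y\cdot b(x)$. By (10),
$$\hat F(\pi^+)=\mathcal L-\frac H\eta\langle q_\pi,u\log(1+u)\rangle\le\mathcal L-\frac{HU}{2\eta}.$$

By (11) and Lemma 3, the policies $\pi^{(t)}=\pi(1+tu)$ satisfy
$$F_x(\pi^{(t)})-\hat F(\pi^{(t)})\le\big(6(B+\Lambda H)H^{3/2}+8H\big)t^2U\le\frac{tHU}{4\eta}.$$
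Convexity of $\hat F$ now yields
$$F_x(\pi^{(t)})\le F_x(\pi),\qquad F_x(\pi^+)\le\mathcal L-\frac{HU}{4\eta}\le F_x(\pi)-\frac{HU}{4\eta}. \tag{13}$$

**Step 3: Safety and final return.** Let $\pi^{[x]}$ be the mixture $xq_{\pi_0}+(1-x)q_{\pi^\dagger}$, which is used only in the analysis. It meets all the limits $b_i(x)$. By the log-sum inequality, $K(\cdot,\bar\pi)$ is convex in the occupancy measure. Therefore
$$F_x(\pi^{[x]})\le H(x\iota+2\delta)\le\Lambda\xi x/8. \tag{14}$$

We claim that $F_x\le\Lambda\xi x/2$ at every policy visited in stage $x$. This holds initially by (14), and (13) preserves it within a stage. On passing to $x'=\frac56x$,
$$F_{x'}\le F_x+\Lambda\xi(x-x')\le\big(\tfrac14+\tfrac16\big)\Lambda\xi x=\Lambda\xi x'/2.$$

Every policy in stage $x$ thus has slack at least $\xi x/2$. By Lemmas 1 and 3 and the choice of $n$, every update has $\beta\sqrt{K^\lambda}\le\xi x/\sqrt8\le\frac45\cdot\frac{\xi x}2$. It is conservative by Lemma 2.

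At termination, $J^{c_0}(\pi)\le b_0(x)+\xi x/4$. This means $J(\pi)\ge R-\frac54Hx\ge R-\epsilon$.

**Step 4: Length of a stage.** Let $\Phi(\pi)=HK(\pi^{[x]},\pi)$. By (1) and (10),
$$\Phi(\pi^+)-\Phi(\pi)=\eta\big(J^f(\pi^{[x]})-J^f(\pi)\big)+H\,\mathbb E_{d_{\pi^{[x]}}}z.$$
Since $\pi^{[x]}$ meets the limits $b(x)$, (11) and (13) give
$$J^f(\pi^{[x]})-J^f(\pi)\le F_x(\pi^{[x]})-\Phi(\pi)-\mathcal L\le F_x(\pi^{[x]})-F_x(\pi^+)-\Phi(\pi).$$
By Lemma 1(b,c), (12) and (13),
$$H\,\mathbb E_{d_{\pi^{[x]}}}z\le2HU+\tfrac\eta2\Phi(\pi)\le8\eta\big(F_x(\pi)-F_x(\pi^+)\big)+\tfrac\eta2\Phi(\pi).$$
The change of measure is absorbed by $\Phi$ itself, so no coverage assumption is needed. With $\Psi=\Phi+8\eta F_x$, these three displays give
$$\Psi(\pi^+)\le\Psi(\pi)-\tfrac\eta2\Phi(\pi)-\eta\big(F_x(\pi^+)-F_x(\pi^{[x]})\big).$$

Suppose the stage does not end at $\pi^+$. By (14), the last bracket is then at least $\Lambda\xi x/8\ge F_x(\pi)/4\ge4\eta F_x(\pi)$. Hence
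$$2\eta\Lambda\xi x\le\Psi(\pi^+)\le(1-\eta/2)\Psi(\pi).$$
Step 1 gives $\log(1/\pi)\le\iota+2H\Lambda$, so $\Psi\le4H^2\Lambda$ at the start of each stage. A stage therefore has $T=O(\iota/\eta)$ iterations.

**Step 5: Count the updates.** By (13), the values of $U$ within a stage sum to at most $\frac{4\eta}H\cdot\frac{\Lambda\xi x}2=32\eta\iota x$. Cauchy–Schwarz gives $\sum\sqrt U=O(\iota\sqrt x)$. The stage therefore makes at most
$$T+O\Big(\frac{\beta\iota}{\xi\sqrt{(1-\gamma\lambda)x}}\Big)$$
updates. There are $O(\iota)$ stages, and $x$ decreases geometrically while staying at least $\delta=\epsilon/(2H)$. Summing over the stages, with $1/\eta=O(H^5\iota^2/\xi^2)$, proves both counts. ∎
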